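# Escaping the NTK regime without regularization: learning low-degree plus sparse polynomials at near-optimal width

Claude

*Autonomous unpublished manuscript*

## Abstract

Nichani, Bai and Lee [25] proved that a two-layer network can learn a dense polynomial of degree $k$ plus a sparse polynomial of degree $k+1$ from roughly $d^k$ samples, whereas the Neural Tangent Kernel (NTK) needs roughly $d^{k+1}$. Their algorithm uses four regularizers, three of which are built from the population covariance of the NTK features. Their proof requires width greater than $d^{12k+8}$.

We show that the same targets can be learned with no regularizer and with almost no excess width. Our initialization uses each random direction four times, with a polynomially large output scale. Perturbed gradient descent on the unregularized square loss then reaches test error $\varepsilon$ in polynomial time, with width $O(d^{k-1}/\varepsilon)$ and $O(d^k/\varepsilon+d\log d)$ samples. For fixed $\varepsilon$ and $k\ge2$, the sample size is optimal up to a constant and the width is optimal up to a factor $\log d$. The guarantee also covers a larger class of targets and tolerates adversarial label errors. The main step is to show that the high-degree components of the activation keep the quadratic term of the network small, which rules out bad second-order stationary points.

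## 1 Introduction

A basic problem in deep learning theory is to explain why networks trained by gradient descent can need fewer samples than kernel methods. The NTK theory [8, 16] replaces a network by its linearization at initialization. This makes optimization tractable, but it cannot explain such an advantage. On the sphere in $d$ dimensions, a rotationally invariant kernel needs roughly $d^{k+1}$ samples to fit any component of degree $k+1$, even one that depends on a single direction [14].

Bai and Lee [5] observed that the next term of the Taylor expansion, the QuadNTK, learns sparse polynomials of degree $k+1$ from roughly $d^k$ samples. Nichani, Bai and Lee [25] showed how to use both terms at once. In their theorem the linear term fits an arbitrary polynomial of degree $k$, and the quadratic term fits a sparse polynomial of degree $k+1$.

This division of labor is enforced by the training objective. Three penalties, computed from the eigendecomposition of the feature covariance, control the linear term. A fourth controls the quadratic term. The authors ask whether one of these penalties can be dropped. They also report that a small unregularized network appears to learn a dense quadratic plus a sparse cubic from $d^2$ samples, a task for which their proof needs width $d^{34}$. This leads to our question.

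> **Q: Can gradient descent provably learn low-degree plus sparse polynomials with no regularizer, on a network barely wide enough to represent them?**

### 1.1 Motivation

**Good directions from the initialization.** For the quadratic term to matter, the weights must travel far in directions that the linear term does not see. In [25] these directions are found spectrally. They can also be created by symmetry. If two neurons share an initial weight and an output sign, then moving them in opposite directions has no first-order effect. A positive pair contributes a square to the quadratic term, and a negative pair subtracts one. Four neurons at a direction $\theta$ can therefore produce
$$\sigma'(\theta^Tx)\,v^Tx+\sigma''(\theta^Tx)\,(p^Tx)(q^Tx)$$
for arbitrary vectors $v,p,q$. With $O(d^{k-1})$ directions there are only $O(d^k)$ parameters, so no penalty is needed to prevent overfitting. The difficulty moves to optimization.

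> **Goal #1: Exclude bad stationary points in a narrow, unregularized model.**

**Regularization by the activation.** The target has no component of degree above $k+1$, but every group of four neurons has components of arbitrarily high degree. At a sufficiently high constant degree, the contributions of different groups are almost orthogonal and cannot cancel. The loss therefore dominates a multiple of $\sum_j\|p_j\|^2\|q_j\|^2$, where $j$ ranges over the groups. This quantity takes the place of an explicit penalty in the landscape argument.

**Two time scales.** A large output scale makes the second-order expansion accurate. It also makes the loss extremely steep in the variables $v_j$. General results on escaping saddle points then give time bounds too long to keep the weights in the region where the expansion holds.

> **Goal #2: Escape saddle points on a time scale that does not depend on the output scale.**

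We achieve this by showing that the $v_j$ quickly solve a least squares problem. The vectors $p_j,q_j$ then follow the gradient of a reduced loss in which the output scale does not appear.

### 1.2 Our Contributions

Our main result is Theorem 1. The table compares it with the main theorem of [25], for a sparse part of constant rank.

| | Theorem 1 of [25] | This paper |
|---|---|---|
| Regularizers | four | none |
| Algorithm uses the input distribution | yes | no |
| Width | $n^4d^{26(k+1)/3}\varepsilon^{-22/3}$ | $d^{k-1}\varepsilon^{-1}$ |
| Samples $n$ | $d^k\max(\varepsilon^{-2},\log d)$ | $d^k\varepsilon^{-1}+d\log d$ |
| Sparse terms | $(\beta^Tx)^{k+1}$ | $P(x)(\beta^Tx)(\gamma^Tx)$, any $P$ of degree $\le k-1$ |
| Labels | exact | adversarial errors allowed |

Proposition 1 shows that neither exponent of $d$ in our bounds can be reduced.

Our training procedure differs from that of [25] in four other ways. Each initial direction is used four times instead of twice. The output scale is polynomially large. We train with the square loss. Finally, noise is added periodically instead of at every step. We thus show that regularization is unnecessary for this learning problem. We do not decide whether a penalty can be deleted from the particular algorithm of [25].

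Section 2 describes the setting and Section 3 states the main theorem. Section 4 divides the proof into expressivity, landscape, optimization and generalization. Complete proofs are in the appendices.

### 1.3 Related Work

Quadratic expansions of networks were analyzed in [2, 5, 25], and [25] is the closest work to ours. Within the NTK regime, Daniely [10] used a large output scale to learn polynomials at near-optimal width, and Montanari and Zhong [24] characterized the linearized model at finite width. Recently, Yang and Li [29] obtained risk $O(d^k/n)$ for noisy polynomials of degree $k$, using projected gradient steps and $n\gtrsim d^{2k}$ samples. The results of [10, 24, 29] do not exploit sparsity, and need roughly $d^{k+1}$ samples or more for our targets.

Another line of work studies targets that depend on a few directions [1, 7, 9, 21, 30]. There, nearly linear sample size is often attainable, and Zhang, Wang, Fu and Lee [30] attain it with layer-wise gradient descent for generic links. Those results do not allow an arbitrary dense component.

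Several ideas in our proof are borrowed. Splitting a neuron into copies to expose second-order descent directions appears in [13, 22, 28]. That high-degree components of the activation act like a ridge penalty is known for linearized models as self-induced regularization [14, 24]. We prove a version for the quadratic model and use it to control a nonconvex landscape, by an argument in the tradition of [5, 12]. Our fourth-moment estimate is in the spirit of Taqqu [26], and generalization follows from the small-ball method [19]. The optimization proof combines the coupling argument of Jin et al. [17, 18], approximate conservation of balance [11], and elimination of fast linear variables [15, 23].

## 2 Preliminaries

### 2.1 Problem Setup

Fix an integer $k\ge1$. The inputs $x_1,\dots,x_n$ are independent draws from the uniform measure $\mu$ on the sphere $\mathcal S^{d-1}(\sqrt d)$. The labels are $y_i=f^*(x_i)+\zeta_i$. The errors $\zeta_i$ are fixed before training and are otherwise arbitrary, subject to
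$$\zeta^2:=\frac1n\sum_{i=1}^n\zeta_i^2\le1 .$$

**Assumption 1 (Target).** The target is
$$f^*(x)=f_k(x)+\sum_{i=1}^RP_i(x)(\beta_i^Tx)(\gamma_i^Tx),$$
where $f_k$ is a polynomial of degree at most $k$, each $P_i$ is a polynomial of degree at most $k-1$, and $\beta_i,\gamma_i$ are unit vectors. We let $B\ge1$ be an upper bound on $\|f_k\|_{L^2}+\sum_i\|P_i\|_{L^2}$.

The setting of [25] is the case $\zeta=0$, $\gamma_i=\beta_i$ and $P_i=\alpha_i(\beta_i^Tx)^{k-1}$ with $|\alpha_i|\le1$. There $B=O(R)$.

**Assumption 2 (Activation).** The activation $\sigma\in C^3(\mathbb R)$ satisfies $|\sigma'|,|\sigma''|,|\sigma'''|\le1$. The Hermite coefficients $\mu_\ell(\sigma')$ are nonzero for $0\le\ell\le k$.

A generically shifted sigmoid is an example. The analysis of [25] uses the same derivative bounds and needs nonzero coefficients up to degree $4k$.

The network has width $m=4N$. We draw $\theta_1,\dots,\theta_N$ independently and uniformly from the unit sphere, and set
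$$f(x;W)=K^2\sum_{j=1}^N\sum_{s=1}^4a_s\,\sigma\big((\theta_j+w_{j,s})^Tx\big),\qquad(a_1,a_2,a_3,a_4)=(1,1,-1,-1).$$
The output scale $K^2$ is fixed, and the displacement $W=(w_{j,s})\in\mathbb R^{d\times m}$ is trained. The training loss is
$$\hat L(W)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;W)-y_i\big)^2.$$

**Notation.** The $L^p$ norms are taken with respect to $\mu$. We write $\mathbb E_n$ for the sample average, $\langle g,g'\rangle_n=\mathbb E_n[gg']$, and $\|\cdot\|_n$ for the associated norm on $\mathbb R^n$. Unmarked norms are Euclidean or operator norms. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $k$ and $\sigma$. We always assume that $d$ exceeds such a constant. Finally, set
$$\Delta^2:=B^2d^{k-1}/N .$$

### 2.2 Linear and Quadratic Expansion

Define coordinates $\omega=(u,v,p,q)$, with each block in $(\mathbb R^d)^N$, by
$$w_{j,1},\,w_{j,2}=\frac{u_j+v_j\pm(p_j+q_j)}{2K},\qquad w_{j,3},\,w_{j,4}=\frac{u_j-v_j\pm(p_j-q_j)}{2K}.$$
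The map $W\mapsto\omega$ is $K$ times an orthogonal map. The linear and quadratic terms are
$$f_L(x;v)=\sum_j\sigma'(\theta_j^Tx)\,v_j^Tx,\qquad f_Q(x;p,q)=\sum_j\sigma''(\theta_j^Tx)(p_j^Tx)(q_j^Tx).$$
Expanding each neuron to second order gives
$$f(x;W)=f_L(x;2Kv)+f_Q(x;p,q)+E(x;\omega),\qquad E=f_Q(x;u,v)+\mathrm{Rem}.\tag{1}$$
A neuron with displacement $w$ contributes at most $K^2|w^Tx|^3/6$ to $\mathrm{Rem}$. The gradient of this contribution in $w$ has norm at most $K^2\sqrt d\,(w^Tx)^2/2$. Hence, for every $x$ on the sphere,
$$|\mathrm{Rem}|\le\frac{d^{3/2}\|\omega\|^3}{6K},\qquad\|\nabla_\omega\mathrm{Rem}\|\le\frac{d^{3/2}\|\omega\|^2}{2K}.\tag{2}$$
We write $\mathcal G$ for the class of all functions $g=f_L(\cdot\,;v)+f_Q(\cdot\,;p,q)$, with no restriction on the norms of $v,p,q$.

## 3 Main Theorem

Training starts at $W=0$ and runs for $J$ epochs. Each epoch first adds to $W$ a matrix of independent $\mathcal N(0,\varsigma^2)$ entries, and then takes $\tau$ gradient steps
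$$W\leftarrow W-\eta\nabla\hat L(W).$$
The output $\hat W$ is the last iterate. The parameters depend only on $n$:
$$K=n^{43},\qquad\eta=\frac1{4nK^4},\qquad\tau=4n^3K^2,\qquad J=n^{14},\qquad\varsigma=\frac1{n^{19}K}.\tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $C_0,C,d_0$, depending only on $k$ and $\sigma$, such that the following holds. Let $d\ge d_0$ and*
$$4B^2d^{k-1}\le m\le d^k,\qquad n\ge\max(C_0\,md,\ d\log d).$$
*Then, with probability at least $1-C/d$ over the initialization, the inputs and the perturbations,*
$$\|f(\cdot\,;\hat W)-f^*\|_{L^2}^2\le C\left(\frac{B^2d^{k-1}}m+\zeta^2\right).$$
*In particular, if $\zeta=0$ and $B^2/d\lesssim\varepsilon\le1$, then squared test error $\varepsilon$ is attained with $m=O(B^2d^{k-1}/\varepsilon)$ and $n=O(B^2d^k/\varepsilon+d\log d)$.*

**Remark 1.** Every loss considered in [25] is nonnegative, with $\ell(y,y)=0$ and $|\partial_z^2\ell(y,z)|\le1$. Hence $\ell(y,z)\le(y-z)^2/2$, and Theorem 1 bounds all these test losses at once. For fixed $R$, our range of $\varepsilon$ contains the range allowed by the standing assumption $n\ll d^{k+1}$ of [25].

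**Remark 2.** The exponents in (3) were chosen to keep the proof short. The number of steps is $4n^{103}$. For comparison, the bound $\tilde O(m^{11})$ in [25] exceeds $n^{139}$.

**Remark 3.** The large output scale can be traded for width. Replace each neuron by $mK^4$ clones that receive the same perturbation, and multiply $\eta$ by $mK^4$. A network with output weights $\pm1/\sqrt{\text{width}}$ then computes the same sequence of functions. So the regularizers can also be removed in the normalization of [25], at polynomial width.

The dense component alone forces our dependence on $d$. Let $n_k=\Theta(d^k)$ be the dimension of the space $\mathcal P_k\subset L^2$ of polynomials of degree at most $k$.

**Proposition 1.** *(a) For every learner that uses $n$ exactly labeled samples, there is a unit-norm target in $\mathcal P_k$ on which its expected squared error is at least $1-n/n_k$.*

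*(b) Let $A\ge1$. Suppose that every unit-norm element of $\mathcal P_k$ is within $L^2$ distance $1/4$ of a network $\sum_{r\le m}a_r\sigma(w_r^Tx)$ with $|a_r|,\|w_r\|\le d^A$. Then $m\gtrsim d^{k-1}/(A\log d)$.*

Both parts follow from standard dimension arguments, given in Appendix G.

## 4 Proof Sketch

The hypotheses of Theorem 1 are in force from now on. They imply $N^{-1/2}\le\Delta\le1$ and $B^2\le N\le d^k$.

### 4.1 Expressivity

We first approximate the target by an element of $\mathcal G$ with small quadratic coefficients.

**Lemma 1 (Approximation).** *With probability $1-2e^{-cd}$ over the initialization, there are $v^*$, scalars $c_j$ and unit vectors $\beta_j^*,\gamma_j^*$, not depending on the sample, such that*
$$g^*(x)=f_L(x;v^*)+\sum_jc_j\,\sigma''(\theta_j^Tx)(\beta_j^{*T}x)(\gamma_j^{*T}x)$$
*satisfies $\|g^*-f^*\|_{L^2}\lesssim\Delta$ and $\sum_jc_j^2\lesssim\Delta^2$.*

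The proof, in Appendix B, samples from an integral representation of $f^*$.

### 4.2 Landscape

The next lemma replaces the regularizers.

**Lemma 2 (Self-induced regularization).** *Suppose that $|\theta_i^T\theta_j|\le d^{-1/4}$ for all $i\ne j$. For every $g=f_L(\cdot\,;v)+f_Q(\cdot\,;p,q)$ and every polynomial $F$ of degree at most $k+1$,*
$$\sum_j\big(\|v_j\|^2+\|p_j\|^2\|q_j\|^2\big)\lesssim\|g-F\|_{L^2}^2\qquad\text{and}\qquad\|g-F\|_{L^4}\lesssim\|g-F\|_{L^2}.$$

Let $\mathcal E$ be the event that the following three properties hold. Section 4.4 shows that it has high probability.

- **(E1)** For all $g\in\mathcal G$ and $F\in\{0,f^*\}$,
$$\|g-F\|_{L^2}^2+\sum_j\big(\|v_j\|^2+\|p_j\|^2\|q_j\|^2\big)\lesssim\|g-F\|_n^2 .$$
- **(E2)** The conclusion of Lemma 1 holds, $\|g^*-f^*\|_n\lesssim\Delta$, and $\|f^*\|_n\lesssim B$.
- **(E3)** For every $\beta\in\{\beta_j^*,\gamma_j^*:j\le N\}$, we have $\|\mathbb E_n[(\beta^Tx)^2xx^T]\|\lesssim1$.

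We now eliminate the linear term. Write $z=(p,q)$. Let $\Phi v$ and $f_Q(z)$ be the vectors of values of $f_L(\cdot\,;v)$ and $f_Q(\cdot\,;p,q)$ on the sample. Let $\Phi^*$ be the adjoint of $\Phi$ for $\langle\cdot,\cdot\rangle_n$, and let $\Pi$ be the orthogonal projection onto the complement of the range of $\Phi$. By (E1), $\Phi$ is injective. Define
$$\bar v(z)=(\Phi^*\Phi)^{-1}\Phi^*\big(y-f_Q(z)\big),\qquad\bar r(z)=\Phi\bar v(z)+f_Q(z)-y=\Pi\big(f_Q(z)-y\big).$$
The *reduced loss* and the *imbalance* are
$$G(z)=\tfrac12\|\bar r(z)\|_n^2,\qquad\mathcal I(z)=\sum_j\big|\|p_j\|^2-\|q_j\|^2\big| .$$
Neither depends on $K$. Balanced second-order stationary points of $G$ have small loss, which achieves Goal #1.

**Lemma 3 (Landscape).** *On $\mathcal E$, suppose that*
$$\|z\|\le n,\qquad\mathcal I(z)\le n^{-1},\qquad\|\nabla G(z)\|\le n^{-2},\qquad\nabla^2G(z)\succeq-n^{-1}I .$$
*Then $G(z)\le G_*$, where $G_*:=C(\Delta^2+\zeta^2)$.*

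Lemmas 2 and 3 are proved in Appendix C.

### 4.3 Optimization

Gradient descent on the network moves $z$ like gradient descent on $G$, up to a total error of $n^{-34}$ per epoch. This error is much smaller than the perturbation, so it does not prevent escape from saddle points. Gradient steps on $G$ almost conserve the imbalance. Together with (E1), this keeps the iterates bounded. Appendix D turns these facts into the following theorem.

**Theorem 2.** *On $\mathcal E$, with probability at least $1-5/n$ over the perturbations, there is $g\in\mathcal G$ with*
$$\sup_x|f(x;\hat W)-g(x)|\le1/n\qquad\text{and}\qquad\|g-y\|_n\lesssim\Delta+\zeta .$$

### 4.4 Generalization

The class $\mathcal G$ is polynomially parameterized by $O(md)$ numbers. The moment comparison in Lemma 2 therefore lets us bound test error by a constant multiple of training error, uniformly over $\mathcal G$. This is property (E1). It has no additive error term, which is what permits the rate $1/\varepsilon$.

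**Theorem 3.** *If $C_0$ is large enough, then $\mathcal E$ has probability $1-O(1/d)$. The constants in (E1)–(E3) do not depend on $C_0$.*

The proof is in Appendix E. Appendix F deduces Theorem 1 from Theorems 2 and 3.

## 5 Conclusion

A two-layer network can use its linear and quadratic terms together with no regularizer and with nearly the smallest possible number of neurons. Repeated initial directions supply the good directions, and the activation supplies the penalty that the landscape argument needs.

Our output scale and running time are large polynomials. It remains open whether the same width and sample size suffice with independent initial weights and a standard output scale. In that regime the neurons may move a constant distance, and an expansion around the initialization would no longer describe training.

## A Spherical Harmonics: Technical Background

We recall standard facts from [4, 14]. Let $\nu_d$ be the law of $\theta^Tx$ for a unit vector $\theta$ and $x\sim\mu$. Its even moments are at most those of a standard Gaussian. As $d\to\infty$, any fixed number of orthonormal coordinates of $x$ converge in law to independent standard Gaussians. Expectations of continuous functions of polynomial growth in these coordinates therefore converge as well.

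Let $d_\ell=\Theta(d^\ell)$ be the dimension of the spherical harmonics of degree $\ell$. Let $Q_\ell$ be the Gegenbauer polynomial on $[-1,1]$ with $Q_\ell(1)=1$. The functions $\sqrt{d_\ell}\,Q_\ell(t/\sqrt d)$ form an orthonormal basis of $L^2(\nu_d)$, and we denote the coefficients of $\phi$ by $\hat\phi_\ell$. For bounded continuous $\phi$, we have $\hat\phi_\ell\to\mu_\ell(\phi)$ as $d\to\infty$.

Let $Y$ be a homogeneous harmonic polynomial of degree $\ell$, and let $\rho$ be one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Then
$$\mathbb E_\theta\big[\phi(\theta^Tx)Y(\sqrt d\,\theta)\big]=\hat\phi_\ell\,d_\ell^{-1/2}\,Y(x),\tag{4}$$
$$\mathbb E_x\big[\phi(\theta^Tx)\phi(\theta'^Tx)\big]=\sum_\ell\hat\phi_\ell^2\,Q_\ell(\theta^T\theta'),\tag{5}$$
$$Q_\ell(t)=\mathbb E\big(t+\mathrm i\rho\sqrt{1-t^2}\big)^\ell,\tag{6}$$
$$\mathbb E_x\|\nabla Y(x)\|^2=\frac{\ell(2\ell+d-2)}d\,\|Y\|_{L^2}^2 .\tag{7}$$
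We also use hypercontractivity [6]: a polynomial $P$ of degree at most $D$ satisfies $\|P\|_{L^4}\le C_D\|P\|_{L^2}$, with $C_D$ independent of $d$.

Say that $\phi$ has *order at least $L$* if it is orthogonal in $L^2(\nu_d)$ to all polynomials of degree below $L$. In that case $\phi(\theta^Tx)$ is orthogonal to all polynomials in $x$ of degree below $L$. Moreover, $t^a\phi(t)$ has order at least $L-a$.

**Lemma 4 (Decorrelation).** *Let $\phi$ have order at least $8k$. Let $U$ be a subspace of dimension at most $11$, with orthogonal projection $\Pi_U$, and let $\theta$ be a unit vector with $\|\Pi_U\theta\|^2\le4d^{-1/2}$. If $\Psi(x)$ depends only on $\Pi_Ux$, then*
$$\big|\mathbb E[\phi(\theta^Tx)\Psi(x)]\big|\lesssim d^{-2k}\,\|\phi\|_{L^2(\nu_d)}\|\Psi\|_{L^2}.$$

*Proof.* Let $O$ be a uniformly random orthogonal map that fixes $U$ pointwise. Averaging a function over $O$ defines an orthogonal projection $\mathcal A$ on $L^2$, and $\mathcal A\Psi=\Psi$. By (5),
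$$\|\mathcal A\phi(\theta^T\cdot)\|_{L^2}^2=\big\langle\phi(\theta^T\cdot),\mathcal A\phi(\theta^T\cdot)\big\rangle_{L^2}=\sum_{\ell\ge8k}\hat\phi_\ell^2\;\mathbb E_OQ_\ell(\theta^TO\theta).$$
We have $|\theta^TO\theta|\le4d^{-1/2}+|\rho'|$, where $\rho'$ is one coordinate of a uniform unit vector in $U^\perp$. The complex number in (6) has modulus at most $\min(1,|t|+|\rho|)$. So, for all $\ell\ge8k$,
$$\big|\mathbb E_OQ_\ell(\theta^TO\theta)\big|\le\mathbb E\big(4d^{-1/2}+|\rho'|+|\rho|\big)^{8k}\lesssim d^{-4k}.$$
Cauchy–Schwarz completes the proof. ∎

## B Expressivity Proofs

*Proof of Lemma 1.* Gaussian integration by parts gives $\mu_\ell(\sigma'')=\sqrt{\ell+1}\,\mu_{\ell+1}(\sigma')$. Hence $|\hat\phi_\ell|\ge c$ for $\phi\in\{\sigma',\sigma''\}$ and $\ell\le k-1$. By (4), each polynomial $P$ of degree at most $k-1$ has a representation
$$P(x)=\mathbb E_\theta\big[a_P^\phi(\theta)\,\phi(\theta^Tx)\big],\qquad\mathbb E_\theta\,a_P^\phi(\theta)^2\lesssim d^{k-1}\|P\|_{L^2}^2 .\tag{8}$$

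**The dense part.** On the sphere, write $f_k=\sum_{\ell=0}^kY_\ell$ with $Y_\ell$ homogeneous and harmonic of degree $\ell$. Euler's identity gives $f_k=Y_0+x^TV(x)$, where $V=\sum_{\ell\ge1}\nabla Y_\ell/\ell$. The coordinates $V_i$ have degree at most $k-1$, and $\sum_i\|V_i\|_{L^2}^2\lesssim B^2$ by (7). The number $\kappa=\mathbb E_{\nu_d}[t\sigma'(t)]$ converges to $\mu_1(\sigma')\ne0$. Set
$$v(\theta)=\big(a^{\sigma'}_{V_i}(\theta)\big)_{i\le d}+Y_0\theta/\kappa .$$
Then $\mathbb E_\theta[\sigma'(\theta^Tx)\,v(\theta)^Tx]=f_k(x)$ and $\mathbb E\|v(\theta)\|^2\lesssim B^2d^{k-1}$.

**The sparse part.** Let $B'=\sum_i\|P_i\|_{L^2}$. If $B'=0$, we omit this part. Otherwise, draw an index $i$ with probability $\|P_i\|_{L^2}/B'$, independently of $\theta$, and put $c(\theta,i)=B'a^{\sigma''}_{P_i}(\theta)/\|P_i\|_{L^2}$. By (8), $\mathbb E\,c(\theta,i)^2\lesssim B^2d^{k-1}$. The random function
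$$Z(x)=\sigma'(\theta^Tx)\,v(\theta)^Tx+c(\theta,i)\,\sigma''(\theta^Tx)(\beta_i^Tx)(\gamma_i^Tx)$$
has mean $f^*$ and satisfies $\mathbb E\|Z\|_{L^2}^2\lesssim B^2d^{k-1}$.

**Sampling.** Following Maurey's argument, let $g^*$ be the average of $N$ independent copies of $Z$. It has the required form, with $v_j^*=v(\theta_j)/N$ and $c_j=c(\theta_j,i_j)/N$, and
$$\mathbb E\Big[\|g^*-f^*\|_{L^2}^2+\sum_j\big(\|v_j^*\|^2+c_j^2\big)\Big]\le C\Delta^2 .$$
Let $\mathcal T$ be the set of initializations for which some choice of indices makes the bracket at most $2C\Delta^2$. By Markov's inequality, $\mathcal T$ has probability at least $1/2$.

**Raising the probability.** On a product of unit spheres in $\mathbb R^d$, the Euclidean $1$-neighborhood of a set of measure at least $1/2$ has measure at least $1-2e^{-cd}$, for any number of factors [20, Chapter 2]. With this probability there is $(\theta'_j)\in\mathcal T$ such that $\sum_j\|\theta_j-\theta_j'\|^2\le1$. Use the coefficients of $(\theta_j')$ with the directions $(\theta_j)$. Since $\sigma'$ and $\sigma''$ are $1$-Lipschitz, Hölder's inequality shows that the function changes in $L^2$ by at most
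$$C\sum_j\big(\|v_j^*\|+|c_j|\big)\|\theta_j-\theta'_j\|\lesssim\Delta .\qquad∎$$

## C Landscape Proofs

### C.1 Proof of Lemma 2

Write $g=\sum_jg_j$, where $g_j$ is the contribution of direction $\theta_j$. Set
$$s_j^2=\|v_j\|^2+\|p_j\|^2\|q_j\|^2,\qquad S^2=\sum_js_j^2,\qquad D=8k+8 .$$

**Step 1: the high-degree part of one group.** Fix $j$. Choose orthonormal coordinates $t=(t_1,\dots,t_4)$, with $t_1=\theta_j^Tx$, on a four-dimensional subspace containing $\theta_j,v_j,p_j,q_j$. In these coordinates,
$$g_j=\sigma'(t_1)\,v_j^Tt+\sigma''(t_1)\,t^TAt,\qquad A=\tfrac12(p_jq_j^T+q_jp_j^T),$$
and $s_j^2/2\le\|v_j\|^2+\|A\|_F^2\le s_j^2$. Expand in the orthonormal Hermite polynomials of the last three coordinates:
$$g_j=\sum_{|\alpha|\le2}\phi_\alpha(t_1)\,\mathrm{He}_\alpha(t_2,t_3,t_4).$$
Each $\phi_\alpha$ is a combination of $\sigma',\,t_1\sigma',\,\sigma'',\,t_1\sigma'',\,t_1^2\sigma''$. Its coefficients are linear in $(v_j,A)$ and do not depend on $d$.

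Let $\tilde\phi_\alpha$ be $\phi_\alpha$ minus its $L^2(\nu_d)$ projection onto polynomials of degree below $D$. Define
$$\tilde g_j=\sum_{|\alpha|\le2}\tilde\phi_\alpha(t_1)\,\mathrm{He}_\alpha(t_2,t_3,t_4).$$
Then $g_j-\tilde g_j$ is a polynomial of degree at most $D+1$. Also $\langle F,\tilde g_j\rangle_{L^2}=0$, because $k+3<D$. The coefficients of the projections converge as $d\to\infty$. Consequently $\phi_\alpha$ and $\tilde\phi_\alpha$ have $L^a(\nu_d)$ norm $O(s_j)$ for each fixed $a<\infty$.

**Step 2: a lower bound for one group.** We claim that
$$\langle g_j,\tilde g_j\rangle_{L^2}\ge c\,s_j^2.\tag{9}$$
The left side is a quadratic form in $(v_j,A)\in\mathbb R^4\times\mathrm{Sym}_4$, with coefficients that depend only on $d$, $k$ and $\sigma$. As $d\to\infty$, it converges to the sum over $\alpha$ of the squared Gaussian $L^2$ distances from $\phi_\alpha$ to the polynomials of degree below $D$. It suffices to show that this limit is positive definite.

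Suppose that the limit vanishes at $(v_j,A)$. Then $g_j$ is a polynomial on $\mathbb R^4$. Restrict it to a line $t=\lambda w$ with $w_1=1$, and divide by $\lambda$. With $c_1=v_j^Tw$ and $c_2=w^TAw$, we find that
$$\pi(\lambda):=c_1\sigma'(\lambda)+c_2\lambda\sigma''(\lambda)$$
is a polynomial. Its antiderivative $(c_1-c_2)\sigma(\lambda)+c_2\lambda\sigma'(\lambda)$ grows at most linearly, so $\pi$ is constant.

The two functions $\psi(s)=\sigma'(\pm e^s)$ are thus bounded solutions on $\mathbb R$ of $c_2\psi'+c_1\psi=\pi$. If $(c_1,c_2)\ne(0,0)$, every bounded solution is constant. Then $\sigma'$ is constant, contradicting $\mu_1(\sigma')\ne0$. So $v_j^Tw=w^TAw=0$ whenever $w_1=1$, which forces $v_j=0$ and $A=0$. This proves (9).

**Step 3: different groups.** Consider a product of $b\le4$ factors. The first is $\tilde g_{j_1}$, and the $a$-th is $g_{j_a}$ or $\tilde g_{j_a}$. Suppose that $j_1$ differs from all the other indices. We claim that
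$$\big|\mathbb E[\text{product}]\big|\lesssim d^{-2k}s_{j_1}\cdots s_{j_b}.\tag{10}$$

The product is a sum of $O(1)$ terms. Each term is a product of functions of the $\theta_{j_a}^Tx$ and at most eight unit linear forms. Let $V$ be the span of the distinct directions $\theta_{j_a}$. Their Gram matrix is within $O(d^{-1/4})$ of the identity. So each unit vector is a combination of these directions with $O(1)$ coefficients, plus a vector of norm at most one in $V^\perp$.

Expand every linear form in this way. We obtain $O(1)$ terms of the form
$$(\theta_{j_1}^Tx)^i\,\tilde\phi_\alpha(\theta_{j_1}^Tx)\,\Psi(x),\qquad i\le8 .$$
Here $\Psi$ depends only on $\Pi_Ux$, where $U$ is spanned by the other directions and at most eight vectors of $V^\perp$. Thus $\dim U\le11$ and $\|\Pi_U\theta_{j_1}\|^2\le4d^{-1/2}$. Hölder's inequality gives $\|\Psi\|_{L^2}\lesssim s_{j_2}\cdots s_{j_b}$. The function $t^i\tilde\phi_\alpha(t)$ has order at least $8k$ and norm $O(s_{j_1})$. Lemma 4 now gives (10).

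**Step 4: conclusion.** Let $\tilde g=\sum_j\tilde g_j$ and expand $\mathbb E\tilde g^4$. The terms in which no index appears exactly once contribute $O(S^4)$, by Hölder's inequality. By (10), the other terms contribute at most
$$Cd^{-2k}\Big(\sum_js_j\Big)^4\le Cd^{-2k}N^2S^4\lesssim S^4 .$$
Hence $\|\tilde g\|_{L^2}\le\|\tilde g\|_{L^4}\lesssim S$. By (9) and (10),
$$\langle g-F,\tilde g\rangle_{L^2}\ge cS^2-Cd^{-2k}NS^2\ge cS^2/2 .$$
Cauchy–Schwarz gives $S\lesssim\|g-F\|_{L^2}$, which is the first claim.

Finally, $g-F-\tilde g$ is a polynomial of degree at most $D+1$. Hypercontractivity gives
$$\|g-F\|_{L^4}\lesssim\|\tilde g\|_{L^4}+\|g-F-\tilde g\|_{L^2}\lesssim S+\|g-F\|_{L^2}\lesssim\|g-F\|_{L^2}.\qquad∎$$

### C.2 Proof of Lemma 3

Write $\bar r=\bar r(z)$ and $\varrho=\|\bar r\|_n$. The function $f_L(\cdot\,;\bar v(z))+f_Q(\cdot\,;z)$ is within $\varrho+\zeta$ of $f^*$ in the empirical norm. By (E1),
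$$\Big(\sum_j\|p_j\|^2\|q_j\|^2\Big)^{1/2}\lesssim\varrho+\zeta .\tag{11}$$
This holds for every $z$. We also have the elementary inequality
$$\|p_j\|^2+\|q_j\|^2\le2\|p_j\|\|q_j\|+\big|\|p_j\|^2-\|q_j\|^2\big| .\tag{12}$$

**The second-order condition.** Define
$$H_j=\mathbb E_n\big[\bar r\,\sigma''(\theta_j^Tx)(\beta_j^{*T}x)(\gamma_j^{*T}x)\big].$$
Move only the block $(p_j,q_j)$, in the direction $(\beta_j^*,\pm\gamma_j^*)$. The second derivative of $G$ in this direction is
$$\pm2H_j+\Big\|\Pi\Big[\sigma''(\theta_j^Tx)\big((\beta_j^{*T}x)(q_j^Tx)\pm(p_j^Tx)(\gamma_j^{*T}x)\big)\Big]\Big\|_n^2,$$
and it is at least $-2/n$ for both signs. By (E3),
$$|H_j|\lesssim n^{-1}+\|p_j\|^2+\|q_j\|^2.$$
Combining this with (11), (12) and $\sqrt N/n\le\Delta$, we get
$$\Big(\sum_jH_j^2\Big)^{1/2}\lesssim\frac{\sqrt N}n+\varrho+\zeta+\mathcal I(z)\lesssim\Delta+\varrho+\zeta .\tag{13}$$

**The first-order condition.** The residual $\bar r$ is orthogonal to the range of $\Phi$, and $\langle\nabla G(z),z\rangle=2\langle\bar r,f_Q(z)\rangle_n$. Therefore
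$$\varrho^2=\langle\bar r,f_Q(z)-y\rangle_n=\tfrac12\langle\nabla G(z),z\rangle+\langle\bar r,g^*-y\rangle_n-\sum_jc_jH_j .$$
The first term on the right is at most $1/n\le\Delta^2$. We bound the other two by (E2) and (13), and obtain
$$\varrho^2\lesssim\Delta^2+\varrho(\Delta+\zeta)+\Delta(\Delta+\varrho+\zeta).$$
It follows that $\varrho\lesssim\Delta+\zeta$. ∎

## D Optimization Proofs

We work on $\mathcal E$ and in the coordinates $\omega$. There the algorithm is gradient descent with step size
$$h=K^2\eta=\frac1{4nK^2},\qquad\text{so that}\qquad h\tau=n^2 .$$
Each perturbation $\xi$ has independent Gaussian coordinates with standard deviation $n^{-19}$. Define
$$\mathcal B=\{z:d\|z\|^2\le n\},\qquad M=3n^2,\qquad b=2Kv-\bar v(z).$$
The vector $b$ measures how far the linear term is from its least squares value. The ball $\mathcal B$ has radius at least $2$ and at most $n$.

### D.1 Geometric Properties

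**Lemma 5.** *If $C_0$ is large enough, the following hold.*

*(a) We have $cI\preceq\Phi^*\Phi\preceq nI$ and $G(0)\le n/4$.*

*(b) On $\mathcal B$, we have $\|\bar r\|_n\le n$ and $\|\bar v\|\lesssim n$. The map $f_Q$ is $n$-Lipschitz, $\bar v$ is $O(n)$-Lipschitz, and $G$, $\nabla G$, $\nabla^2G$ and $\mathcal I$ are $M$-Lipschitz.*

*(c) If $G(z)\le G(0)+1$ and $\mathcal I(z)\le1$, then $z\in\frac12\mathcal B$.*

*(d) If $z\in\frac12\mathcal B$, then $z'=z-h\nabla G(z)$ lies in $\mathcal B$ and satisfies*
$$G(z')\le G(z)-\tfrac h2\|\nabla G(z)\|^2,\qquad\mathcal I(z')\le\mathcal I(z)+h^2M^2 .$$

*Proof.* (a) The lower bound is (E1) with $F=0$ and $z=0$. The upper bound follows from $|f_L(x;v)|^2\le Nd\|v\|^2$. By (E2), $2G(0)\le\|y\|_n^2\lesssim B^2\le n/d$.

(b) We have $|f_Q(x;p,q)|\le d\|p\|\|q\|$. On $\mathcal B$, the quadratic map $f_Q$ therefore has norm at most $n/2$. Its first derivative has norm at most $d\|z\|\le n$, and its second derivative has norm at most $d$. In particular $\|f_Q(z)-y\|_n\le n$. The claims on $\bar r$, $\bar v$ and $G$ follow from (a) and the product rule. For the imbalance, $|\mathcal I(z)-\mathcal I(z')|\le\|z+z'\|\|z-z'\|$.

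(c) Here $\|\bar r(z)\|_n+\zeta\lesssim B$. By (11), (12) and Cauchy–Schwarz, $\|z\|^2\lesssim\sqrt NB+1\lesssim N$. The constant does not depend on $C_0$, so $d\|z\|^2\le n/4$ when $C_0$ is large.

(d) Since $hM\le1$, we have $z'\in\mathcal B$, and the first inequality is the usual descent lemma. Bilinearity of $f_Q$ gives $\langle p_j,\nabla_{p_j}G\rangle=\langle q_j,\nabla_{q_j}G\rangle$. The terms of first order in $h$ therefore cancel in $\|p_j'\|^2-\|q_j'\|^2$. The remaining terms sum in absolute value to at most $h^2\|\nabla G\|^2$. ∎

### D.2 Coupling Lemmas

**Lemma 6 (One step).** *Suppose that $z\in\frac12\mathcal B$, $\|u\|\le1$ and $\|b\|\le K$. Then*
$$\sup_x|E(x;\omega)|\lesssim\chi:=(n\|b\|+n^2)/K .$$
*The next gradient iterate satisfies $z^+=z-h\nabla G(z)+e\in\mathcal B$, where*
$$\|e\|+\|u^+-u\|\lesssim hn^3\big(\|b\|+K^{-1}\big),\qquad\|b^+\|\le\Big(1-\frac cn\Big)\|b\|+\frac{Cn^2}K .$$

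*Proof.* We have $\|v\|\le(\|b\|+Cn)/(2K)\le1$, so $d\|\omega\|^2\le2n$. By (1) and (2), uniformly in $x$,
$$|E|+\|\nabla_zE\|+\|\nabla_uE\|\lesssim\chi\le2n,\qquad\|\nabla_vE\|\lesssim n .$$
The residual of the network on the sample is $r=\bar r(z)+\Phi b+E$. Thus
$$\|r-\bar r\|_n\lesssim n\|b\|+n^2/K,\qquad\|r\|_n\lesssim n(1+\|b\|).$$

Now differentiate $\hat L=\frac12\|r\|_n^2$ using (1). For the blocks $z$ and $u$,
$$\|\nabla_z\hat L-\nabla G\|+\|\nabla_u\hat L\|\lesssim n\|r-\bar r\|_n+\chi\big(\|\bar r\|_n+\|r-\bar r\|_n\big)\lesssim n^3\big(\|b\|+K^{-1}\big).$$
This proves the bound on $e$ and $u^+-u$. It also gives $\|z^+-z\|\lesssim hn^3(1+\|b\|)\lesssim n^2/K$, so $z^+\in\mathcal B$.

For the block $v$, the identity $\Phi^*\bar r=0$ gives
$$\|\nabla_v\hat L-2K\Phi^*\Phi b\|\lesssim Kn\chi+n\|r\|_n\lesssim n^3(1+\|b\|).$$
We have $b^+=b-2Kh\nabla_v\hat L-(\bar v(z^+)-\bar v(z))$ and $4K^2h=1/n$. Therefore
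$$\big\|b^+-(I-\Phi^*\Phi/n)\,b\big\|\lesssim(Khn^3+hn^4)(1+\|b\|)\lesssim\frac{n^2}K(1+\|b\|).$$
The last claim follows from Lemma 5(a), since $n^2/K=n^{-41}$. ∎

Call $\omega$ *$i$-regular* if each of $G(z)-G(0)$, $\mathcal I(z)$ and $\|u\|$ is at most $i\,n^{-15}$, and $\|b\|\le n^2$. The initial point is $0$-regular. Note that $Jn^{-15}=1/n$.

**Lemma 7 (One epoch).** *Let $\omega$ be $i$-regular with $i<J$, and let $\|\xi\|\le n^{-18}$. Let $\omega_0=\omega+\xi,\ \omega_1,\dots,\omega_\tau$ be the iterates of the epoch. Then every $z_t$ lies in $\frac12\mathcal B$, and*
$$z_{t+1}=z_t-h\nabla G(z_t)+e_t,\qquad\sum_{t<\tau}\|e_t\|\le n^{-34}.\tag{14}$$
*Moreover, $\omega_\tau$ is $(i+1)$-regular, $\|b_\tau\|\le n^{-2}$, and*
$$G(z_\tau)\le G(z)+n^{-15}-\frac h2\sum_{t<\tau}\|\nabla G(z_t)\|^2.\tag{15}$$

*Proof.* We show by induction that every $\omega_t$ satisfies the hypotheses of Lemma 6.

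By Lemma 5(c), $z\in\frac12\mathcal B$, so $z_0\in\mathcal B$. The perturbation raises $G$ and $\mathcal I$ by at most $Mn^{-18}$. A second use of Lemma 5(c) gives $z_0\in\frac12\mathcal B$. Also $\|u_0\|\le1$ and $\|b_0\|\le n^2+(2K+Cn)n^{-18}\le K$.

Suppose that the hypotheses hold at times $0,\dots,t-1$, where $t\le\tau$. Lemma 6 gives $z_t\in\mathcal B$, $\|b_t\|\le K$, and
$$\|b_s\|\le(1-c/n)^sK+Cn^3/K\qquad(s\le t).\tag{16}$$
Summing the errors in Lemma 6,
$$\sum_{s<t}\|e_s\|+\|u_t-u_0\|\lesssim hn^3\Big(nK+\frac{\tau n^3}K\Big)\lesssim\frac{n^8}K=n^{-35}.$$
So this sum is at most $n^{-34}$. Parts (b) and (d) of Lemma 5 now give
$$G(z_t)\le G(z)+M(n^{-18}+n^{-34})-\frac h2\sum_{s<t}\|\nabla G(z_s)\|^2,$$
$$\mathcal I(z_t)\le\mathcal I(z)+M(n^{-18}+n^{-34})+\tau h^2M^2 .$$
Hence $G$, $\mathcal I$ and $\|u\|$ exceed their values at $\omega$ by at most $n^{-15}$. Lemma 5(c) gives $z_t\in\frac12\mathcal B$, which closes the induction.

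Taking $t=\tau$ in these estimates and in (16) proves the remaining claims. ∎

### D.3 Escaping Saddle Points

We adapt the coupling argument of [17, 18] to the inexact recursion (14).

**Lemma 8.** *Let $\omega$ be $i$-regular with $i<J$, and suppose that $G(z)>G_*$. Call a perturbation $\xi$ stuck if*
$$\|\xi\|\le n^{-18}\qquad\text{and}\qquad h\sum_{t<\tau}\|\nabla G(z_t)\|^2\le n^{-13}.$$
*Then $\xi$ is stuck with probability at most $4n^{-15}$.*

*Proof.* We may assume that a stuck perturbation exists. For any such perturbation, (14) and Cauchy–Schwarz give
$$\|z_t-z\|\le n^{-18}+n^{-34}+\sqrt{h\tau\,n^{-13}}\le n^{-5}\qquad(t\le\tau).\tag{17}$$
Some $t$ has $\|\nabla G(z_t)\|^2\le n^{-15}$. Hence $\|\nabla G(z)\|\le n^{-7}+Mn^{-5}\le n^{-2}$. By Lemma 3, the smallest eigenvalue $-\lambda$ of $H=\nabla^2G(z)$ satisfies $\lambda>1/n$. Let $w$ be a corresponding unit eigenvector, extended by zero in the blocks $u$ and $v$. Set $\Lambda=1+h\lambda$. Since $hM\le1$, we have $\|I-hH\|=\Lambda$.

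Suppose that $\xi$ and $\xi'$ are both stuck and that $\xi-\xi'=\delta w$ with $\delta\ge8n^{-34}$. The difference $X_t=z_t-z_t'$ of the two trajectories satisfies $X_0=\delta w$ and
$$X_{t+1}=(I-hH)X_t-hA_tX_t+e_t-e_t',\qquad\|A_t\|\le Mn^{-5}.$$
Here $H+A_t$ is the average Hessian on the segment from $z_t'$ to $z_t$, and the bound on $A_t$ follows from (17).

Let $\Gamma=\max_{t\le\tau}\|\Lambda^{-t}X_t-\delta w\|$. Unrolling the recursion gives
$$\Gamma\le h\tau Mn^{-5}(\delta+\Gamma)+2n^{-34}\le\frac3n(\delta+\Gamma)+\frac\delta4 .$$
So $\Gamma\le\delta/2$, and
$$\|X_\tau\|\ge\Lambda^\tau\delta/2\ge4e^{n/2}n^{-34}.$$
This contradicts the bound $\|X_\tau\|\le2n^{-5}$ from (17).

The stuck set therefore meets each line parallel to $w$ in a set of diameter at most $8n^{-34}$. The component of $\xi$ along $w$ is independent of the orthogonal components and has density at most $n^{19}/2$. The claim follows. ∎

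### D.4 Proof of Theorem 2

A perturbation has at most $n$ coordinates, so its norm exceeds $n^{-18}$ with probability at most $e^{-n}$. Apply Lemmas 7 and 8 to the epochs in turn. With probability at least
$$1-J(e^{-n}+4n^{-15})\ge1-5/n,$$
Lemma 7 applies to every epoch, and no epoch that starts with $G>G_*$ has a stuck perturbation. We work on this event.

If every epoch started with $G>G_*$, then by (15) the total decrease of $G$ would be at least
$$J\big(\tfrac12n^{-13}-n^{-15}\big)>n/4\ge G(0).$$
This is impossible, so some epoch starts with $G\le G_*$. From then on, $G$ increases by at most $Jn^{-15}=1/n$ in total. The last iterate thus satisfies $G(z)\le G_*+1/n$ and $\|b\|\le n^{-2}$.

Take $g=f_L(\cdot\,;2Kv)+f_Q(\cdot\,;z)$ at this iterate. By (1) and Lemma 6, $\sup_x|f(x;\hat W)-g(x)|\lesssim n^2/K$, which is below $1/n$. Finally,
$$\|g-y\|_n\le\|\bar r(z)\|_n+\|\Phi b\|_n\lesssim\Delta+\zeta+n^{-1/2}\lesssim\Delta+\zeta .\qquad∎$$

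## E Generalization Proofs

*Proof of Theorem 3.* For $i\ne j$, we have $\Pr(|\theta_i^T\theta_j|>d^{-1/4})\le2e^{-\sqrt d/2}$. So the conclusions of Lemmas 1 and 2 hold with probability $1-O(1/d)$. Fix an initialization for which they hold.

**Property (E1).** Fix $F\in\{0,f^*\}$. By Lemma 2 and the Paley–Zygmund inequality, there is a constant $c_0>0$ such that
$$\mu\Big\{x:(g(x)-F(x))^2\ge\tfrac12\|g-F\|_{L^2}^2\Big\}\ge c_0\qquad\text{for all }g\in\mathcal G .$$

Consider the family of sets $\{x:(g(x)-F(x))^2\ge t\}$, for $g\in\mathcal G$ and $t\in\mathbb R$. For fixed $x$, membership is a polynomial inequality of degree at most four in the $3Nd+1$ parameters $(v,p,q,t)$. A family defined by one polynomial inequality of bounded degree in $P$ parameters has VC dimension $O(P)$ [3, Theorem 8.3]. Our family thus has VC dimension $O(Nd)$.

For a family of VC dimension $V$, the expected uniform deviation between empirical and true probabilities is $O(\sqrt{V/n})$ [27, Theorem 8.3.23]. Take $C_0$ large and apply the bounded differences inequality. With probability $1-e^{-cn}$, the deviation is at most $c_0/2$. On this event,
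$$\|g-F\|_n^2\ge\frac{c_0}4\|g-F\|_{L^2}^2\qquad\text{for all }g\in\mathcal G .$$
Together with the first inequality of Lemma 2, this gives (E1).

**Property (E2).** The functions $g^*-f^*$ and $f^*$ do not depend on the sample. By Lemma 2, the $L^4$ norm of each is at most a constant times its $L^2$ norm. Chebyshev's inequality shows that, with probability $1-O(1/n)$, each has squared empirical norm at most twice its squared $L^2$ norm. It remains to note that $\|f^*\|_{L^2}\lesssim B$, by Hölder's inequality and hypercontractivity.

**Property (E3).** Let $T=10\log n$. By the sub-Gaussian tail bound, with probability $1-O(1/n)$ we have $(\beta^Tx_i)^2\le T$ for all $i$ and all $2N$ vectors $\beta$ in (E3).

Fix such a $\beta$ and a unit vector $w$. Set $X=\min\{(\beta^Tx)^2,T\}\,(w^Tx)^2$ and $\lambda=1/(8T)$. Then
$$\mathbb Ee^{\lambda X}\le1+\lambda\,\mathbb E\big[(\beta^Tx)^2(w^Tx)^2e^{(w^Tx)^2/8}\big]\le1+C\lambda .$$
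By Chernoff's bound, $\mathbb E_nX\le C+24Td/n$ except with probability $e^{-3d}$. The right side is $O(1)$ because $n\ge d\log d$.

Take a union bound over $\beta$ and over $w$ in a $1/4$-net of the unit sphere of size at most $9^d$. The failure probability is at most $2N\,9^de^{-3d}\le1/d$. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net, so (E3) follows. ∎

## F Proof of Theorem 1

By Theorems 3 and 2, with probability $1-O(1/d)$ the event $\mathcal E$ holds and there is $g\in\mathcal G$ as in Theorem 2. Property (E1) gives
$$\|g-f^*\|_{L^2}\lesssim\|g-f^*\|_n\le\|g-y\|_n+\zeta\lesssim\Delta+\zeta .$$
Since $\|f(\cdot\,;\hat W)-g\|_{L^2}\le1/n\le\Delta$, we conclude that
$$\|f(\cdot\,;\hat W)-f^*\|_{L^2}^2\lesssim\Delta^2+\zeta^2=\frac{4B^2d^{k-1}}m+\zeta^2.\qquad∎$$

## G Proof of Proposition 1

(a) Draw the target uniformly from the unit sphere of $\mathcal P_k$. Given the inputs, let $f_\perp$ be its projection onto the subspace of polynomials that vanish at all of them. This subspace has codimension at most $n$. Reversing the sign of $f_\perp$ changes neither the law of the target nor the labels. By the parallelogram law, the expected squared error of any learner is at least $\mathbb E\|f_\perp\|_{L^2}^2\ge1-n/n_k$.

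(b) We may assume that $m\le d^k$. On the allowed set of weights, the map from the $m(d+1)$ parameters to $L^2$ is $d^{O(A)}$-Lipschitz. The networks therefore have a $1/4$-net of size $\exp(O(Amd\log d))$. Project its points onto $\mathcal P_k$. By hypothesis, the balls of radius $1/2$ around the projected points cover the unit sphere of $\mathcal P_k$.

Each ball meets this sphere inside a cap of angular radius $\pi/6$, and such a cap has measure at most $e^{-3n_k/8}$. Hence $Amd\log d\gtrsim n_k\gtrsim d^k$. ∎
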